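# A Short Convergence Proof of Fast Gradient Methods for Uniformly Convex and Weakly Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park proved that a fast gradient method without restarts solves uniformly convex and weakly smooth problems with a complexity that is optimal up to a logarithmic factor. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. The key observation is that the backtracking parameter never crosses a fixed threshold. This shows at once that backtracking terminates and that the momentum parameter stays above a constant, so no nonlinear recurrence has to be solved. We also remove the logarithmic factor by a simple choice of tolerances, and we prove a convergence claim that Park had verified numerically.

**Keywords:** fast gradient methods, uniform convexity, weak smoothness, backtracking, convex optimization

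**MSC Classification:** 90C25, 68Q25, 65K05

## 1 Introduction

The subject of this paper is the composite problem

$$
\min_{x\in X}\{F(x):=f(x)+g(x)\},\tag{1.1}
$$

where $X$ is a Euclidean space, $f\colon X\to\mathbb R$ is convex and differentiable, and $g$ is proper, convex, and lower semicontinuous. We suppose that (1.1) has a solution $x^*$. The cost of approximating it depends on lower and upper bounds for

$$
D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
$$

**Definition 1.1.** We call $f$ *$(p,\mu)$-uniformly convex* on $K\subset X$ when $D_f(x,y)\ge\frac\mu p\|x-y\|^p$ for all $x,y\in K$.

**Definition 1.2.** We call $f$ *$(q,L)$-weakly smooth* on $K\subset X$ when $D_f(x,y)\le\frac Lq\|x-y\|^q$ for all $x,y\in K$.

For example, finite element energies of the $s$-Laplacian, $s>1$, have both properties on bounded sets, with $p=\max\{2,s\}$ and $q=\min\{2,s\}$; see [1].

Optimal rates for such problems go back to Nemirovskii and Nesterov [2] and are usually attained by restarting; see, e.g., [3]. Devolder, Glineur, and Nesterov [4, 5] treated the two properties as inexact forms of strong convexity and smoothness. This gives nearly optimal methods when all parameters are known. Nesterov [6] used backtracking to dispense with the knowledge of $q$ and $L$, and related methods that exploit strong convexity were studied in [7, 8, 9]. Park [1] combined this backtracking with the momentum of [10] and covered all $p\ge2\ge q\ge1$. His main theorem [1, Theorems 4.4 and 4.7] gives an $\epsilon$-solution within

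$$
O\Big(\kappa^{\frac q{3q-2}}\,\epsilon^{-\frac{2(p-q)}{p(3q-2)}}\log\frac1\epsilon\Big),\qquad \kappa=\frac{L^{2/q}}{\mu^{2/p}},\tag{1.2}
$$

iterations. Recently, Kuruzov et al. [11] obtained the optimal rate without restarts or known parameters, using a different method and a much longer analysis.

The proof in [1] has three stages. The first bounds the error in terms of a weight $A_n$. The second quotes from [3] an argument that bounds the backtracking parameter in terms of the current momentum, which in turn depends on that parameter. The third solves the resulting recurrence for $A_n$, which has fractional exponents.

We replace the last two stages by one observation. There are constants $M$ and $\tau$ such that a trial value $\hat L\le2M$ produces a momentum parameter $\theta\ge\tau$, while a trial with $\theta\ge\tau$ is accepted whenever $\hat L\ge M$. Doubling therefore never takes $\hat L$ beyond $2M$, and $A_n$ grows geometrically.

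The first stage remains Nesterov's estimating function argument [6, 10], which we write as one telescoping sum. Bounding a doubling search by a fixed threshold is standard for smooth problems [10]. A smoothness constant tuned to the accuracy appears in [5], and the dependence of the momentum on $\sqrt{\mu/\hat L}$ is explicit in the algorithm of [9]. Our point is that the threshold and the momentum bound imply each other along the iterations of Park's method. No outside convergence result is used.

Section 2 recalls the algorithm, and Section 3 contains the whole proof of the main theorem. Section 4 treats variable tolerances, including [1, Theorem 3.8] and the unproved [1, Claim 4.8]. Section 5 gives closing remarks. Appendix A discusses two hypotheses that are implicit in [1].

## 2 Fast gradient method

For $p\ge2\ge q\ge1$, we use the exponents

$$
\alpha=\frac{2-q}q,\qquad \beta=\frac{p-2}p,\qquad \gamma=2-\alpha=\frac{3q-2}q,\qquad \rho=\frac{\alpha+\beta}\gamma=\frac{2(p-q)}{p(3q-2)}.
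$$

We also write $R=\|x_0-x^*\|$ and

$$
\ell_F(x;y)=f(y)+\langle\nabla f(y),x-y\rangle+g(x).
$$

The function $\ell_F(\cdot;y)$ is convex and does not exceed $F$. The following method is [1, Algorithm 5].

**Algorithm 1.** Take $x_0\in\operatorname{dom}F$ and $L_0>0$. Set $A_0=0$, $S_0=1$, and $\phi_0(x)=\frac12\|x-x_0\|^2$. For $n=0,1,2,\dots$, do the following.

1. Set $v_n=\arg\min\phi_n$ and $\hat L=L_n/2$.

2. (*Trial.*) Find $a>0$ with $\hat La^2=S_n(A_n+a)$, choose tolerances $\epsilon_n,\delta_n>0$, and compute
$$
\begin{aligned}
\theta&=\frac a{A_n+a},& y&=(1-\theta)x_n+\theta v_n,\\
z&=\arg\min_{x}\Big\{\ell_F(x;y)+\frac{\theta\hat L}2\|x-v_n\|^2\Big\},\qquad&\tilde x&=(1-\theta)x_n+\theta z.
\end{aligned}
$$

3. Accept the trial if
$$
F(\tilde x)\le\ell_F(\tilde x;y)+\frac{\hat L}2\|\tilde x-y\|^2+\frac{\theta\epsilon_n}2.\tag{2.1}
$$
Otherwise double $\hat L$ and return to step 2.

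4. Denote the accepted $\hat L,a,\theta,y,z$ by $L_{n+1},a_{n+1},\theta_n,y_n,z_n$. Take any $x_{n+1}$ with $F(x_{n+1})\le\min\{F(\tilde x),F(x_n)\}$, and set
$$
\begin{gathered}
A_{n+1}=A_n+a_{n+1},\qquad S_{n+1}=S_n+\mu^{2/p}\delta_n^\beta a_{n+1},\\
\phi_{n+1}(x)=\phi_n(x)+a_{n+1}\Big(\ell_F(x;y_n)+\frac{\mu^{2/p}\delta_n^\beta}2\|x-y_n\|^2-\frac{\delta_n}2\Big).
\end{gathered}
$$

By construction, $\phi_n$ is $S_n$-strongly convex, $A_1=1/L_1$, and every trial satisfies

$$
\hat L\theta^2=\frac{S_n}{A_n+a}.\tag{2.2}
$$

The following assumption is in force throughout Sections 3 and 4.

**Assumption 2.1.** For some $p\ge2\ge q\ge1$ and $\mu,L>0$, the function $f$ is $(p,\mu)$-uniformly convex and $(q,L)$-weakly smooth on a set $K$ containing $x^*$ and the trial points $y,\tilde x$.

The containment is automatic for $K=\operatorname{dom}g$. In [1], the two inequalities are stated on $K_0=\{x:F(x)\le F(x_0)\}$ and then applied at the trial points, so the same containment is used there with $K=K_0$. Appendix A shows that the theorem can fail without it.

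## 3 Convergence analysis

We begin with the quadratic bounds of [4, 5, 6].

**Lemma 3.1.** *For $x,y\in K$ and $\eta>0$,*

$$
\frac{\mu^{2/p}\eta^\beta}2\|x-y\|^2-\frac\eta2\le D_f(x,y)\le\frac{L^{2/q}\eta^{-\alpha}}2\|x-y\|^2+\frac\eta2 .
$$

*Proof.* Bernoulli's inequality gives $t^p/p\ge(t^2-1)/2$ and $t^q/q\le(t^2+1)/2$ for $t\ge0$. Multiply by $\eta$ and take $t=(\mu/\eta)^{1/p}\|x-y\|$ and $t=(L/\eta)^{1/q}\|x-y\|$, respectively. ∎

The upper bound with $\eta=\theta\epsilon_n$ shows that a trial is accepted whenever

$$
\hat L\ge L^{2/q}(\theta\epsilon_n)^{-\alpha}.\tag{3.1}
$$

The lower bound gives the first half of the main theorem, [1, Theorem 4.4].

**Theorem 3.2.** *For any choice of tolerances, the iterates of Algorithm 1 satisfy*

$$
F(x_n)-F(x^*)\le\frac1{2A_n}\Big(R^2+\sum_{j=0}^{n-1}a_{j+1}(\epsilon_j+\delta_j)\Big),\qquad n\ge1 .
$$

*Proof.* Consider the accepted trial of iteration $j$, and put $a=a_{j+1}$ and $\ell=\ell_F(\cdot;y_j)$. We have $\tilde x-y_j=\theta_j(z_j-v_j)$ and $A_{j+1}\ell(\tilde x)\le A_jF(x_j)+a\ell(z_j)$. Multiplying (2.1) by $A_{j+1}$ and using (2.2), we obtain

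$$
\begin{aligned}
A_{j+1}F(x_{j+1})-A_jF(x_j)-\frac{a\epsilon_j}2
&\le a\ell(z_j)+\frac{S_j}2\|z_j-v_j\|^2\\
&\le a\ell(v_{j+1})+\frac{S_j}2\|v_{j+1}-v_j\|^2\\
&\le a\ell(v_{j+1})+\phi_j(v_{j+1})-\phi_j(v_j)\\
&\le\phi_{j+1}(v_{j+1})-\phi_j(v_j)+\frac{a\delta_j}2 .
\end{aligned}
$$

The second line follows from the definition of $z_j$, since $a\theta_jL_{j+1}=S_j$. The third uses the strong convexity of $\phi_j$, and the fourth uses the definition of $\phi_{j+1}$. Now sum over $j<n$. The result follows because $\phi_0(v_0)=0$ and, by Lemma 3.1,

$$
\phi_n(v_n)\le\phi_n(x^*)\le\tfrac12R^2+A_nF(x^*).\qquad∎
$$

It remains to show that backtracking terminates and that $A_n$ grows quickly. The next lemma does both. For $\eta>0$, let

$$
\Lambda(\eta)=L^{2/q}\eta^{-\alpha},\qquad \omega(\eta)=1+\frac{\eta^\rho}{2(2\kappa)^{1/\gamma}},\qquad \tau(\eta)=1-\omega(\eta)^{-\gamma}.
$$

**Lemma 3.3.** *Suppose that $L_0\le4\Lambda(\eta)$ and that all tolerances in iterations $0,\dots,N$ are at least $\eta$. Then these iterations terminate, $L_1\le2\Lambda(\eta)$, and $\theta_n\ge\tau(\eta)$ for $n\le N$.*

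*Proof.* We omit the argument $\eta$ and put $\sigma=\mu^{2/p}\eta^\beta$ and $M=\Lambda\tau^{-\alpha}$. Since $\gamma\le2$, we have $\omega\tau\le\omega-\omega^{-1}\le2(\omega-1)$. Raising this to the power $\gamma$ gives $\tau^\gamma/(1-\tau)\le\sigma/(2\Lambda)$, that is,

$$
2M\tau^2\le\sigma(1-\tau).\tag{3.2}
$$

On the other hand, $S_n\ge\sigma A_n$, so by (2.2) every trial satisfies

$$
\hat L\theta^2\ge\sigma(1-\theta).\tag{3.3}
$$

Comparing (3.2) and (3.3), we see that a trial with $\hat L\le2M$ has $\theta\ge\tau$. If also $\hat L\ge M$, then (3.1) holds and the trial is accepted.

The first trial value is $L_0/2\le2\Lambda\le2M$. From then on, only values below $M$ are doubled, and accepted values are halved. Hence each search terminates, and every trial has $\hat L\le2M$ and $\theta\ge\tau$. In iteration $0$ we have $\theta=1$, so only values below $\Lambda$ are doubled, and $L_1\le2\Lambda$. ∎

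The second half of the main theorem, [1, Theorem 4.7], is now immediate.

**Theorem 3.4.** *In Algorithm 1, let $\epsilon_n=\delta_n=\epsilon/2$ and $L_0\le4\Lambda(\epsilon/2)$. Then backtracking always terminates, and for $n\ge1$,*

$$
A_n\ge\frac{\epsilon^{\frac{2-q}q}}{(2L)^{\frac2q}}\;\omega^{\frac{3q-2}q(n-1)},\qquad 
\omega=\omega(\epsilon/2)=1+\frac{\epsilon^{\frac{2(p-q)}{p(3q-2)}}}{2^{\frac{2q(2p-1)}{p(3q-2)}}\kappa^{\frac q{3q-2}}}.\tag{3.4}
$$

*Moreover, $F(x_n)-F(x^*)\le\epsilon$ for every positive integer*

$$
n\ge1+\frac q{3q-2}\cdot\frac{\log\big((2L)^{2/q}R^2\big)+\frac2q\log\frac1\epsilon}{\log\omega}.\tag{3.5}
$$

*In particular, the complexity bound (1.2) holds as $\epsilon\to0$.*

*Proof.* Lemma 3.3 with $\eta=\epsilon/2$ gives $A_1\ge1/(2\Lambda)$ and $A_{n+1}=A_n/(1-\theta_n)\ge\omega^\gamma A_n$ for $n\ge1$. This is (3.4). Under (3.5) we get $A_n\ge R^2/\epsilon$, so Theorem 3.2 bounds the error by $R^2/(2A_n)+\epsilon/2\le\epsilon$. Finally, (1.2) follows from $1/\log\omega\le1+1/(\omega-1)$. ∎

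**Remark 3.5.** If $p=2$, then $\beta=0$ and the proofs need no lower bound on $\delta_n$. We may then take $\delta_n=0$, with $0^0=1$. Theorem 3.2 becomes [1, Theorem 3.4], and the last proof with $\eta=\epsilon_n=\epsilon$ gives [1, Theorem 3.3]. Likewise, no lower bound on $\epsilon_n$ is needed if $q=2$. The proof of Theorem 3.2 also allows $\mu=0$.

## 4 Extension to variable tolerances

Lemma 3.3 requires only a lower bound for the tolerances used so far, so it also applies when they decrease. Take $\eta_0>0$ and set

$$
\epsilon_n=\delta_n=\eta_n,\qquad \eta_{n+1}=\Big(1-\frac{\theta_n}2\Big)\eta_n.\tag{4.1}
$$

This rule does not involve $q$, $L$, or a target accuracy. It gives Algorithm 1 the optimal rate known for other methods [2, 3, 11], with no logarithmic factor.

**Theorem 4.1.** *Let $p>q$ and $L_0\le4\Lambda(\eta_0)$. Then Algorithm 1 with (4.1) satisfies, for $n\ge1$,*

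$$
F(x_n)-F(x^*)\le2\Big(1+\Big(\frac L{\eta_0}\Big)^{2/q}R^2\Big)\Big(\frac{2\eta_0^\rho+4(2\kappa)^{1/\gamma}}{\rho n}\Big)^{1/\rho}=O\Big(n^{-\frac{p(3q-2)}{2(p-q)}}\Big).
$$

*Proof.* By Lemma 3.3 with $\eta=\eta_n$, iteration $n$ terminates and $\theta_n\ge1-1/\omega(\eta_n)$. Bernoulli's inequality then gives

$$
\eta_{n+1}^{-\rho}-\eta_n^{-\rho}\ge\frac{\rho\theta_n}{2\eta_n^\rho}\ge\frac\rho{2\eta_0^\rho+4(2\kappa)^{1/\gamma}}.\tag{4.2}
$$

Next, (4.1) implies $A_{j+1}\eta_{j+1}-A_j\eta_j=a_{j+1}\eta_j/2$, so

$$
2A_n\eta_n=\sum_{j<n}a_{j+1}\eta_j\ge\frac{\eta_0}{L_1}.
$$

Theorem 3.2 therefore bounds the error by $(2+L_1R^2/\eta_0)\eta_n$. It remains to use $L_1\le2\Lambda(\eta_0)$ and to sum (4.2). ∎

We turn to the tolerances proposed in [1], which depend on the trial value $a$:

$$
\epsilon_n=\frac{C_\epsilon}{a(A_n+a)^\rho},\qquad \delta_n=\frac{C_\delta}{a(A_n+a)^\rho}.\tag{4.3}
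$$

Here $C_\epsilon,C_\delta>0$, and $C_\delta=0$ is allowed if $p=2$. The case $p=2$, $C_\delta=0$ of the next theorem is [1, Theorem 3.8]. The general case gives [1, Claim 4.8], which for $p>2$ was supported there by numerical evidence. These tolerances need not be monotone, so we count iterations directly.

**Theorem 4.2.** *Consider Algorithm 1 with (4.3), and put $C=C_\epsilon+C_\delta$. Backtracking terminates, and the following hold for $n\ge1$.*

1. *If $p>q$, then $A_n\ge\widetilde Cn^{1/\rho}$ and*
$$
F(x_n)-F(x^*)\le\frac{R^2+C\widetilde C^{-\rho}(1+\log n)}{2\widetilde Cn^{1/\rho}},
$$
*where $\widetilde C>0$ depends only on $p,q,L,\mu,C_\epsilon,C_\delta$, and an upper bound for $L_0$.*

2. *If $p=q=2$ and $L_0\le4L$, then, with $\omega=1+(8\kappa)^{-1/2}$,*
$$
A_n\ge\frac{\omega^{2(n-1)}}{2L},\qquad F(x_n)-F(x^*)\le L(R^2+Cn)\,\omega^{-2(n-1)}.
$$

*Proof.* Put $\lambda=\alpha(1+\rho)=2\rho-\beta$ and $c=L^{2/q}C_\epsilon^{-\alpha}$. By (3.1), a rejected trial in iteration $j$ has $\hat L<c(A_j+a)^\lambda$. Since $a$ decreases as $\hat L$ increases, backtracking terminates.

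The sum in Theorem 3.2 equals $C\sum_{j=1}^nA_j^{-\rho}$, so only the bounds on $A_n$ need proof. For $p=q=2$, the bound follows from Lemma 3.3 and Remark 3.5. Let $p>q$, and let $\lesssim$ hide constants with the dependence allowed for $\widetilde C$. We must show that $n\lesssim A_n^\rho$.

The product $\hat La=S_j(1+A_j/a)$ is nondecreasing in $\hat L$, so doubling $\hat L$ at most halves $a$. Thus

$$
L_{j+1}\le\max\{L_j/2,\;2c(2A_{j+1})^\lambda\}.
$$

Since $L_1=1/A_1$, this gives $A_1\gtrsim1$, and induction gives $L_{j+1}\lesssim A_{j+1}^\lambda$. By (2.2), it follows that

$$
u_j^2\gtrsim r_j,\qquad\text{where}\quad u_j=\theta_jA_{j+1}^\rho,\quad r_j=S_jA_{j+1}^{\beta-1}.\tag{4.4}
$$

We divide the indices $j<n$ into two groups. If $r_j\ge1$, then

$$
A_{j+1}^\rho-A_j^\rho=A_{j+1}^\rho\big(1-(1-\theta_j)^\rho\big)\ge\min\{1,\rho\}\,u_j\gtrsim1.
$$

The number of such indices is therefore $\lesssim A_n^\rho$.

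If $r_j<1$, put $w=\min\{\rho,\frac12\}$ and $k=\rho-w(1-\beta)\ge0$. By (4.3) and (4.4),

$$
\frac{S_{j+1}-S_j}{S_j}=\mu^{2/p}C_\delta^\beta\,\frac{u_j^{1-\beta}}{r_jA_{j+1}^{\rho}}\gtrsim r_j^{-w}A_{j+1}^{-\rho}\ge S_j^{-w}A_n^{-k}.
$$

The last quantity is $\lesssim1$, because $S_j\ge1$ and $A_n\gtrsim1$. Since $(1+t)^w-1\gtrsim t$ for bounded $t\ge0$, we obtain $S_{j+1}^w-S_j^w\gtrsim A_n^{-k}$. The sequence $S_j$ is increasing, and every index in this group has $S_j^w<A_n^{w(1-\beta)}$. Hence the number of these indices is $\lesssim1+A_n^{w(1-\beta)+k}\lesssim A_n^\rho$.

Adding the two counts gives $n\lesssim A_n^\rho$. ∎

## 5 Conclusion

The complexity theorem of [1] follows from a telescoping estimate and a fixed threshold for the backtracking parameter. The same threshold gives the optimal rate under the tolerances (4.1), and a counting argument establishes the rate claimed in [1] for (4.3). Algorithm 1 still requires $p$ and $\mu$. It would be interesting to find an equally short analysis of a method that, like the one in [11], adapts to both.

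## Appendix A Necessity of the hypotheses

We stated two conditions that are used without mention in [1]. Neither can simply be omitted from Theorem 3.4.

**The initial estimate.** Since $A_1=1/L_1\le2/L_0$, the case $n=1$ of (3.4) forces $L_0\le4\Lambda(\epsilon/2)$. Our condition is thus the weakest possible. For $q<2$, it holds for all sufficiently small $\epsilon$. In general it can be met by enlarging $L$, which preserves Assumption 2.1 and does not change the algorithm.

**The trial points.** Let $X=\mathbb R$, $f(x)=x^2/2$, $g=0$, and $x_0=1$. On $K_0=[-1,1]$, the function $f$ is $(2,1)$-uniformly convex and $(1,1)$-weakly smooth. For $\epsilon=16$, the bound (3.4) would give $A_1\ge4$. However, a trial in iteration $0$ has $y=1$ and $\tilde x=1-a$, and (2.1) reads $a^2-a\le8$. Thus $A_1<4$ for every $L_0$, so the inequalities on $K_0$ alone do not imply (3.4).

If the inequalities are known only on a closed convex set containing $x_0$ and $x^*$, such as $K_0$, one may add the indicator function of that set to $g$. Assumption 2.1 then holds with the same constants, and $x^*$ is still a solution.
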